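\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{itemsep=1pt,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\knn}{{k\in\NN}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bdry}
\DeclareMathOperator{\parl}{par}
\DeclareMathOperator{\Id}{Id}
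\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{\textsf{\textbf{Accelerated Proximal Gradient Methods\\ for polyhedral solution sets with interior:\\ Finite termination below a stepsize threshold}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moursi, Naguib, Pavlovic and Vavasis showed that the accelerated proximal gradient (APG) method and the proximal gradient method (PGM) select the same minimizer in the affine-quadratic case. They also gave a planar example in which the limits differ. In that example APG becomes exactly optimal after finitely many steps, while PGM never does. We prove a general theorem behind this behaviour. Let a $\beta$-smooth convex function be minimized over a closed affine subspace of a Hilbert space. Suppose that the solution set is a polyhedron with nonempty interior in that subspace, and that the objective grows at least like the cube of the distance to it, locally. If the stepsize satisfies $\gamma\beta<\delta^2$, where $\delta$ is the aperture of the sharpest corner of the polyhedron, then from \emph{every} starting point all but finitely many FISTA iterates are exact minimizers. For $C^2$ objectives the usual bound $\gamma\le1/\beta$ suffices. In finite dimensions, for piecewise polynomial objectives and all but countably many such stepsizes, the limit is an \emph{interior} solution for almost every starting point. The growth exponent is sharp. The threshold is sharp up to a factor of $16$, even for generic starting points: for every $\Gamma>16$, there is an example with $\gamma\beta\le\Gamma\delta^2$ in which termination fails on an open set.
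\end{abstract}

\section{Introduction}

We work in a real Hilbert space $X$, with the following data:
\begin{equation}\label{eq:data}
\boxed{\begin{aligned}
&f\colon X\to\RR\text{ is convex and $\beta$-smooth, and $U$ is a closed affine subspace of $X$,}\\
&S:=\argmin\nolimits_U f\neq\varnothing,\qquad \mu:=\min f(U),\qquad 0<\gamma\le 1/\beta.
\end{aligned}}
\end{equation}
The proximal gradient operator of $f+\iota_U$ with stepsize $\gamma$ is $T:=P_U(\Id-\gamma\nabla f)$. From a starting point $x_0\in X$, PGM generates $p_k:=T^kx_0$. APG sets $y_0:=x_0$ and generates
\begin{equation}\label{eq:APG}
x_{k+1}:=Ty_k,\qquad y_{k+1}:=x_{k+1}+\alpha_k(x_{k+1}-x_k),\qquad \alpha_k:=\frac{t_k-1}{t_{k+1}}.
\end{equation}
We require that, for some $a\ge2$,
\begin{equation}\label{eq:param}
\boxed{\;1=t_0<t_1<t_2<\cdots,\qquad t_{k+1}^2-t_{k+1}\le t_k^2,\qquad t_k=k/a+\mathcal O(\log k).\;}
\end{equation}
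The parameters of Nesterov's method \cite{Nest83} and of FISTA \cite{BT} satisfy \eqref{eq:param} with $a=2$. The choice $t_k=(k+a)/a$ of Chambolle and Dossal \cite{ChD} also satisfies it. We say that APG \emph{terminates} if $y_k\in S$ for all large $k$. In that case $x_{k+1}=y_k\in S$ for all large $k$ as well.

\begin{example}[{\cite[Section~6]{MNPV}}]\label{ex:MNPV}
Let $U\subseteq\RR^2$ be the line through $(1,0)$ and $(0,1)$, let $f=\frac12\dist^2(\cdot,\RR^2_+)$, and take $\gamma=1$, $t_k=(k+2)/2$ and $x_0=(5,0)$. The PGM iterates stay outside the segment $S$ and tend to its endpoint $(1,0)$. The APG iterates satisfy $y_k\in S$ for every $k\ge4$, and they tend to $(\frac{19}{32},\frac{13}{32})$.
\end{example}

The example is used in \cite{MNPV} to show that the two limits can differ. It has two further features: APG solves the problem exactly, and its limit lies in the interior of $S$. We ask when these features persist in higher dimensions. Interiors and boundaries are always taken relative to $U$. Our standing assumption on $S$ is that
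\begin{equation}\label{eq:poly}
\boxed{\;S=\{x\in U\mid \scal{n_i}{x}\le\eta_i,\ 1\le i\le m\}\quad\text{and}\quad\inte S\ne\varnothing,\;}
\end{equation}
where $m\ge1$ and the $n_i$ are unit vectors in $\parl U:=U-U$. Three quantities govern the answer.
\begin{itemize}
\item The \emph{aperture} of $S$ at $x\in\bd S$ is
\begin{equation}\label{eq:aperture}
\delta(x):=\dist\big(0,\conv\{n_i\mid\scal{n_i}{x}=\eta_i\}\big)\in\left]0,1\right],
\qquad\text{and}\qquad \delta_S:=\min_{x\in\bd S}\delta(x).
\end{equation}
It is the sine of the half-angle of the widest circular cone inside the tangent cone of $S$ at $x$.
\item The \emph{local smoothness constant} $\beta(x)\le\beta$ is the infimum of the Lipschitz constants of $P_{\parl U}\nabla f$ on neighbourhoods of $x$ in $U$.
\item The function $f$ has \emph{growth of order $p$} if each point of $S$ has a neighbourhood in $U$ on which $f-\mu\ge c\,\dist^p(\cdot,S)$ for some $c>0$.
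\end{itemize}

\paragraph{Recent work on the APG iterates.}
Convergence of the iterates for the classical parameters is due to Jang--Ryu \cite{JR} and Bo\c t--Fadili--Nguyen \cite{BFN}. In Hilbert space it is weak convergence, and Bauschke--Tung \cite{BTung} showed that it need not be strong. Moursi--Naguib--Pavlovic--Vavasis \cite{MNPV} identified the limit as $P_Sx_0$ in the affine-quadratic case and proved strong convergence under closedness assumptions. Bartz--Bauschke--Gao--Moursi \cite{BBGM} removed those assumptions. For damping above the critical value, Attouch--Chbani--Peypouquet--Redont \cite{ACPR} had observed that a solution set with interior gives strong convergence.

\paragraph{Earlier work on finite termination.}
Motzkin--Schoenberg \cite{MS} proved that successive reflections solve a strictly feasible system of linear inequalities in finitely many steps. Goffin \cite{Goffin} extended this to over-relaxed projections, with a threshold on the relaxation parameter that depends on the corners of the polyhedron; \eqref{eq:aperture} is a local form of his condition measure. Under Slater's condition, finite convergence is also known for the Douglas--Rachford algorithm applied to an affine subspace and a polyhedron \cite{BDNP}, and for cutter methods with deliberate over-relaxation \cite{KRZ}. For proximal methods, finite termination and finite identification usually come from nonsmoothness of the objective \cite{BF,LFP}. That mechanism is unavailable here, because $f$ is smooth on $U$.

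\paragraph{Contribution.} Assume \eqref{eq:data}, \eqref{eq:param} and \eqref{eq:poly}.
\begin{enumerate}[label=\fbox{R\arabic*}]
\item If $f$ has growth of order $p\le2+2/a$ and
\begin{equation}\label{eq:threshold}
(\forall x\in\bd S)\qquad\gamma\beta(x)<\delta(x)^2,
\end{equation}
then APG terminates from every starting point (Theorem~\ref{thm:main}). Condition \eqref{eq:threshold} holds when $\gamma\beta<\delta_S^2$. It holds for every $\gamma\le1/\beta$ when $f$ is $C^2$. In particular, FISTA with the usual stepsize solves every strictly feasible finite system of linear inequalities exactly when applied to a suitable cubic penalty (Corollary~\ref{cor:LP}).

\item Suppose in addition that $X$ is finite-dimensional and that $\nabla f$ is piecewise polynomial. For all but countably many stepsizes satisfying \eqref{eq:threshold}, the APG limit lies in $\inte S$ for almost every $x_0$. If moreover $\gamma\beta<1$, then the PGM limit lies in $\bd S$ unless $Tx_0\in S$ (Theorem~\ref{thm:interior}). Thus Example~\ref{ex:MNPV} shows the typical behaviour in this class.

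\item For every $\Gamma>16$, there is a problem in $\RR^4$ with quadratic growth and $\gamma\beta\le\Gamma\delta_S^2$ on which APG fails to terminate for an \emph{open set} of starting points (Theorem~\ref{thm:collapse}). The exponent $2+2/a$ cannot be increased (Proposition~\ref{prop:growth}).
\end{enumerate}

\begin{remark}
We know of no earlier finite termination theorem for unmodified APG on a class of smooth objectives of this generality. The following picture motivated the proofs but is not used in them. Inside $S$ the iterates move along a straight line, and at the boundary they bounce. A billiard ball leaves a polyhedral cone after finitely many elastic bounces \cite{Sinai}, whereas inelastic bounces can accumulate \cite{MY}. An APG bounce loses a fraction of order $\sqrt{\gamma\beta}$ of the normal speed. Condition \eqref{eq:threshold} says that this loss is too small for a corner to trap the iterates.
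\end{remark}

\noindent\textbf{Organization and Notation.}
Section~\ref{sec:frame} rescales the iteration and collects the tools. Section~\ref{sec:term} proves termination, and Section~\ref{sec:limit} locates the limit. The limiting examples are stated in Section~\ref{sec:examples} and verified in the appendices. We write $s_+:=\max\{s,0\}$ and denote by $B(x,r)$ the closed ball in $U$ with centre $x$ and radius $r$. The relation $u_k\asymp v_k$ means that $u_k/v_k$ is bounded above and away from zero. For convex analysis we refer to \cite{BC}.

\section{A general framework for the rescaled iteration}\label{sec:frame}

For $k\ge1$, the points $x_k$ and $y_k$ lie in $U$, and $y_1=x_1$. Let $\varphi$ be the restriction of $\gamma(f-\mu)$ to $U$. Its gradient is $\nabla\varphi=\gamma P_{\parl U}\nabla f$, and $T=\Id-\nabla\varphi$ on $U$. For $k\ge1$, set
\[
g_k:=\nabla\varphi(y_k),\qquad r_k:=y_k-x_k,\qquad z_k:=x_k+t_kr_k.
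\]
Then \eqref{eq:APG} gives
\begin{equation}\label{eq:basic}
x_{k+1}-x_k=r_k-g_k,\qquad r_{k+1}=\alpha_k(r_k-g_k),\qquad z_{k+1}=z_k-t_kg_k=x_k+t_k(x_{k+1}-x_k).
\end{equation}
Note that $y_k\in S$ if and only if $g_k=0$.

Next, define $\pi_1:=1$, $\pi_{k+1}:=\alpha_k\pi_k$ and $\tau_k:=t_k\pi_k$. By \eqref{eq:param}, we have $0<\alpha_k<1$ for $k\ge1$ and $\alpha_k\to1$. Moreover, $\tau_{k+1}=\tau_k-\pi_k=(1-1/t_k)\tau_k$ and $1/t_k=a/k+\mathcal O(k^{-2}\log k)$. Hence
\begin{equation}\label{eq:tau}
\tau_k=\sum_{j\ge k}\pi_j\asymp k^{-a},\qquad \pi_k\asymp k^{-a-1}.
\end{equation}
The rescaled momentum $R_k:=r_k/\pi_k$ and the rescaled gradient $G_k:=g_k/\pi_k$ obey a recursion without friction:
\begin{equation}\label{eq:rescaled}
R_{k+1}=R_k-G_k,\qquad x_{k+1}-x_k=\pi_kR_{k+1}.
\end{equation}

\begin{fact}\label{fact:energy}
For every $c\in S$ and $k\ge1$,
\[
t_k^2\varphi(x_{k+1})+\tfrac12\norm{z_{k+1}-c}^2\le t_{k-1}^2\varphi(x_k)+\tfrac12\norm{z_k-c}^2.
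\]
\end{fact}
\begin{proof}
This is the Beck--Teboulle estimate \cite[Lemma~4.1]{BT}, with smoothness constant $1/\gamma$. The proof in \cite[Lemma~3.3 and Appendix~A]{MNPV} uses only $t_k\ge1$ and $t_k^2-t_k\le t_{k-1}^2$.
\end{proof}

The next lemma adapts a standard argument for Fej\'er monotone sequences; compare \cite[Proposition~5.10]{BC}.

\begin{lemma}\label{lem:strong}
The sequences $(x_k)$, $(y_k)$ and $(z_k)$ converge strongly to a common point $x^*\in S$.
\end{lemma}
\begin{proof}
Choose a ball $B(c,\rho)\subseteq S$ with $\rho>0$. If $z_{k+1}\ne z_k$, apply Fact~\ref{fact:energy} at the point $c-\rho(z_{k+1}-z_k)/\norm{z_{k+1}-z_k}$. Otherwise apply it at $c$. In both cases,
\[
\rho\norm{z_{k+1}-z_k}+t_k^2\varphi(x_{k+1})+\tfrac12\norm{z_{k+1}-c}^2\le t_{k-1}^2\varphi(x_k)+\tfrac12\norm{z_k-c}^2.
\]
Therefore $\sum_k\norm{z_{k+1}-z_k}<\infty$, so $z_k\to x^*$ for some $x^*\in U$. Also $\varphi(x_k)\to0$. Since $x_{k+1}=(1-1/t_k)x_k+z_{k+1}/t_k$ and $\sum_k1/t_k=\infty$, we get $x_k\to x^*\in S$. Finally, $y_k$ is a convex combination of $x_k$ and $z_k$.
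\end{proof}

We need a local version of a classical inequality.

\begin{lemma}\label{lem:coco}
Let $\kappa>0$, and suppose that $\nabla\varphi$ is $\kappa$-Lipschitz on $B(x^*,3r)$. Then, for $x,y\in B(x^*,r)$,
\[
\varphi(y)\ge\varphi(x)+\scal{\nabla\varphi(x)}{y-x}+\tfrac1{2\kappa}\norm{\nabla\varphi(y)-\nabla\varphi(x)}^2.
\]
\end{lemma}
\begin{proof}
The point $u:=y-(\nabla\varphi(y)-\nabla\varphi(x))/\kappa$ lies in $B(x^*,3r)$. Convexity and the descent lemma give
\[
\varphi(x)+\scal{\nabla\varphi(x)}{u-x}\le\varphi(u)\le\varphi(y)+\scal{\nabla\varphi(y)}{u-y}+\tfrac\kappa2\norm{u-y}^2.
\]
Substitute the value of $u$ and rearrange.
\end{proof}

The threshold \eqref{eq:threshold} comes from the following statement about scalar sequences.

\begin{lemma}\label{lem:seq}
Let $(s_k)_{k\ge k_1}$ be nonnegative and summable, and set
\begin{equation}\label{eq:tails}
\sigma_k:=\sum_{j\ge k}s_j,\qquad Q_k:=\sum_{j\ge k}s_j^2,\qquad \Delta_k:=s_k^2+\sum_{j\ge k}(s_j-s_{j+1})^2.
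\end{equation}
Suppose that $\delta\in\left]0,1\right]$, that $0<\kappa<\delta^2$, and that
\begin{equation}\label{eq:seqhyp}
(\forall k\ge k_1)\qquad \Delta_k/\kappa+\delta^2\sigma_k^2\le3Q_k.
\end{equation}
Then $s_k=0$ for every $k\ge k_1$.
\end{lemma}
\begin{proof}
Suppose not, and let $J:=\{k\ge k_1\mid\sigma_k>0\}\neq\varnothing$. Fix $k\in J$, and note that $\Delta_k>0$. With $C_k:=\sum_{j\ge k}s_js_{j+1}$, we have $\Delta_k=2Q_k-2C_k$ and $\sigma_k^2\ge Q_k+2C_k$. Together with \eqref{eq:seqhyp}, this gives
\[
\Delta_k/\delta^2+\delta^2\sigma_k^2<3Q_k\le\Delta_k+\sigma_k^2.
\]
Comparing the outer terms yields $(1-\delta^2)(\Delta_k/\delta^2-\sigma_k^2)<0$, so $\Delta_k<\sigma_k^2$. The arithmetic-geometric mean inequality, applied to the leftmost expression, gives the second part of
\begin{equation}\label{eq:two}
\Delta_k<\sigma_k^2\qquad\text{and}\qquad 2\sigma_k\sqrt{\Delta_k}\le3Q_k.
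\end{equation}
Set $\lambda_k:=s_k/\sigma_k$ and $\lambda:=\sup_{k\in J}\lambda_k\in\left]0,1\right]$. For $j\ge k_1$ we have $s_j\le\lambda\sigma_j$, and so
\[
\sigma_j^2-\sigma_{j+1}^2=s_j(2\sigma_j-s_j)\ge\frac{2-\lambda}{\lambda}\,s_j^2.
\]
Summing over $j\ge k$ gives $Q_k\le\lambda\sigma_k^2/(2-\lambda)$. Furthermore, $s_{k+1}\le\lambda\sigma_{k+1}=\lambda(1-\lambda_k)\sigma_k$, whence
\[
\Delta_k/\sigma_k^2\ge\lambda_k^2+\big(\lambda_k-\lambda(1-\lambda_k)\big)_+^2.
\]
Let $\lambda_k\to\lambda$ along a sequence of indices in $J$, which may be constant. Then \eqref{eq:two} implies
\[
\lambda^2+\lambda^4\le1\qquad\text{and}\qquad 2\lambda\sqrt{1+\lambda^2}\le\frac{3\lambda}{2-\lambda}.
\]
The first inequality forces $\lambda<4/5$. The second says that $(2-\lambda)^2(1+\lambda^2)\le9/4$. However, the function $(2-\lambda)^2(1+\lambda^2)$ has derivative $-2(2-\lambda)(1-2\lambda+2\lambda^2)<0$ on $[0,1]$, and its value at $4/5$ is $2.3616>9/4$. This is a contradiction.
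\end{proof}

\section{Finite termination}\label{sec:term}

The two propositions below concern a single run of APG. In both of them we assume that
\begin{equation}\label{eq:local}
\boxed{\;f\text{ has growth of order }p\le2+2/a,\quad\text{and the limit }x^*\text{ lies in }\bd S.\;}
\end{equation}
After a translation, $x^*=0$ and $U$ is a linear subspace. Growth of a smaller order implies growth of a larger order, so we may take $p=2+2/a$. We write $\delta:=\delta(x^*)$ and $s_k:=\norm{G_k}$.

Let $I$ be the set of constraints that are active at $0$, and let
\[
K:=\{x\in U\mid(\forall i\in I)\ \scal{n_i}{x}\le0\}.
\]
Then $S\subseteq K$. Since $S$ is a polyhedron, there is $\rho>0$ with $K\cap B(0,2\rho)\subseteq S$. Let $\bar n$ be the point of least norm in $\conv\{n_i\}_{i\in I}$, and set $e:=-\bar n/\delta$. This is a unit vector, and $\scal{n_i}{e}\le-\delta$ for $i\in I$. Hence
\begin{equation}\label{eq:e}
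B(e,\delta)\subseteq K\qquad\text{and}\qquad(\forall c\in K)\quad\scal{e}{c}\ge0.
\end{equation}
By convexity,
\begin{equation}\label{eq:normal}
(\forall c\in S)\qquad \varphi(y_k)\le\scal{g_k}{y_k-c}.
\end{equation}
We draw two consequences. First, if $g_k\ne0$, then the choice $c=\rho(e+\delta g_k/\norm{g_k})$ gives
\begin{equation}\label{eq:push}
-\scal{G_k}{e}\ge\big(\delta-\norm{y_k}/\rho\big)s_k.
\end{equation}
This is trivially true if $g_k=0$. Second, the choice $c=P_Sy_k$ shows that $\norm{g_k}$ is at least a constant multiple of $\dist^{p-1}(y_k,S)$ for large $k$. By \eqref{eq:tau}, $\tau_{k+1}^{p-1}/\pi_k\asymp1/k$. So there is $c_0>0$ such that, for all large $k$,
\begin{equation}\label{eq:force}
s_k\ge\frac{c_0}{k}\Big(\frac{\dist(y_k,S)}{\tau_{k+1}}\Big)^{p-1}.
\end{equation}
Finally, summing \eqref{eq:rescaled} and using $y_k=x_{k+1}+g_k$, we obtain
\begin{equation}\label{eq:ytail}
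y_k=\pi_kG_k-\sum_{j\ge k+1}\pi_jR_{j+1}.
\end{equation}

The first proposition needs no condition on the stepsize beyond \eqref{eq:data}. Its first part is modelled on Atkinson's oscillation criterion for superlinear equations \cite{Atk}.

\begin{proposition}\label{prop:velocity}
Assume \eqref{eq:local}. Then the following hold.
\begin{enumerate}[(i)]
\item $\sum_ks_k<\infty$. Consequently, $(R_k)$ converges to some $d\in U$.
\item With $\sigma_k$ as in \eqref{eq:tails}, we have $y_k=-\tau_{k+1}d+w_k$, where $\norm{w_k}\le\tau_k\sigma_k$.
\item There is $\rho'>0$ such that $-\rho'd\in S$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Set $m_k:=\scal{R_k}{e}$. By \eqref{eq:rescaled} and \eqref{eq:push}, there is $k_0$ such that \eqref{eq:force} holds for $k\ge k_0$ and
\begin{equation}\label{eq:mono}
(\forall k\ge k_0)\qquad m_{k+1}-m_k\ge\tfrac\delta2s_k\ge0.
\end{equation}
For $k\ge k_0$, it follows from \eqref{eq:e}, \eqref{eq:ytail} and \eqref{eq:mono} that
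\[
\dist(y_k,S)\ge-\scal{y_k}{e}=\pi_k(m_{k+1}-m_k)+\sum_{j\ge k+1}\pi_jm_{j+1}\ge\tau_{k+1}m_{k+1}.
\]
Suppose that $m_{k_1}>0$ for some $k_1\ge k_0$. Then \eqref{eq:force} and \eqref{eq:mono} give, for $k\ge k_1$,
\[
\frac{c_0\delta}{2k}\le\frac{m_{k+1}-m_k}{m_{k+1}^{p-1}}\le\int_{m_k}^{m_{k+1}}u^{1-p}\,du.
\]
The right side is summable because $p>2$, and the left side is not. Thus $m_k\le0$ for all $k\ge k_0$. Now \eqref{eq:mono} shows that $\sum_ks_k<\infty$.

(ii): We have $\norm{R_j-d}=\norm{\sum_{i\ge j}G_i}\le\sigma_k$ for $j\ge k$. Insert this in \eqref{eq:ytail} and use $\pi_k+\tau_{k+1}=\tau_k$.

(iii): By (ii), $y_k/\tau_{k+1}\to-d$. Since $S$ is contained in the cone $K$,
\[
\liminf_k\frac{\dist(y_k,S)}{\tau_{k+1}}\ge\dist(-d,K).
\]
If $-d\notin K$, then \eqref{eq:force} contradicts (i). So $-d\in K$, and the claim follows from $K\cap B(0,2\rho)\subseteq S$.
\end{proof}

We now compare the iterates with the free motion $k\mapsto-\tau_{k+1}d$. The energy of the relative motion can be used up only through gradient steps, and this gives a closed inequality for $(s_k)$.

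\begin{proposition}\label{prop:energy}
Assume \eqref{eq:local}, let $\kappa>\gamma\beta(x^*)$, and let $0<\delta_1<\delta$. Then, in the notation of \eqref{eq:tails},
\[
\Delta_k/\kappa+\delta_1^2\sigma_k^2\le3Q_k\qquad\text{for all large }k.
\]
\end{proposition}
\begin{proof}
Set
\[
\Phi_k:=\varphi(y_k)/\pi_k^2,\qquad D_k:=R_k-d=\sum_{j\ge k}G_j,\qquad E_k:=2\Phi_k+\norm{D_k}^2.
\]
We consider only indices so large that $\tau_k\le\rho'/2$ and that Lemma~\ref{lem:coco} applies, with constant $\kappa$, to the points $0$, $y_k$ and $y_{k+1}$.

\emph{Step 1: $\liminf_kE_k=0$.} The point $-\tau_{k+1}d$ lies in $S$. Using it in \eqref{eq:normal}, we obtain
\[
\Phi_k\le\norm{g_k}\norm{w_k}/\pi_k^2\le t_ks_k\sigma_k.
\]
Since $\sum_ks_k<\infty=\sum_k1/t_k$, we have $\liminf_kt_ks_k=0$. Also $\norm{D_k}\le\sigma_k\to0$.

\emph{Step 2: the loss in one iteration.} Using $c=-\rho'd$ in \eqref{eq:normal} gives $0\le(\rho'-\tau_{k+1})\scal{g_k}{d}+\scal{g_k}{w_k}$. Therefore
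\begin{equation}\label{eq:err1}
\alpha_k\scal{G_k}{d}\ge-(2\tau_k/\rho')\,s_k\sigma_k.
\end{equation}
From $D_k=D_{k+1}+G_k$ and $\norm{D_{k+1}}\le\sigma_k$, we get
\begin{equation}\label{eq:err2}
2\alpha_k\scal{G_k}{D_{k+1}}\ge\norm{D_k}^2-\norm{D_{k+1}}^2-s_k^2-2(1-\alpha_k)s_k\sigma_k.
\end{equation}
Because $|s_k-s_{k+1}|\le\sigma_k$, we also have
\begin{equation}\label{eq:err3}
\norm{\alpha_kG_{k+1}-G_k}^2\ge(s_k-\alpha_ks_{k+1})^2\ge(s_k-s_{k+1})^2-2(1-\alpha_k)s_{k+1}\sigma_k.
\end{equation}
Next, observe that
\[
y_{k+1}-y_k=\pi_k\big(\alpha_kd+\alpha_kD_{k+1}-G_k\big),\qquad g_{k+1}-g_k=\pi_k(\alpha_kG_{k+1}-G_k).
\]
Apply Lemma~\ref{lem:coco} with $(x,y)=(y_k,y_{k+1})$ and multiply by $2/\pi_k^2$. This yields
\[
2\Phi_{k+1}\ge2\alpha_k^2\Phi_{k+1}\ge2\Phi_k+2\alpha_k\scal{G_k}{d}+2\alpha_k\scal{G_k}{D_{k+1}}-2s_k^2+\tfrac1\kappa\norm{\alpha_kG_{k+1}-G_k}^2.
\]
With \eqref{eq:err1}--\eqref{eq:err3}, we arrive at
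\begin{equation}\label{eq:onestep}
E_k+\tfrac1\kappa(s_k-s_{k+1})^2\le E_{k+1}+3s_k^2+\varepsilon_k(s_k+s_{k+1})\sigma_k,
\end{equation}
where $\varepsilon_k:=4\tau_k/\rho'+2(1-\alpha_k)(1+1/\kappa)\to0$.

\emph{Step 3: summation.} Sum \eqref{eq:onestep} from $k$ onwards, along a subsequence given by Step~1. We find that
\begin{equation}\label{eq:summed}
E_k+\tfrac1\kappa\sum_{j\ge k}(s_j-s_{j+1})^2\le3Q_k+2\sigma_k^2\sup_{j\ge k}\varepsilon_j.
\end{equation}
Lemma~\ref{lem:coco} with $(x,y)=(0,y_k)$ gives $2\Phi_k\ge s_k^2/\kappa$. Summing \eqref{eq:push} gives
\[
\norm{D_k}\ge-\scal{D_k}{e}\ge\big(\delta-\sup\nolimits_{j\ge k}\norm{y_j}/\rho\big)\sigma_k.
\]
Hence \eqref{eq:summed} implies $\Delta_k/\kappa+(\delta^2-o(1))\sigma_k^2\le3Q_k$, and the claim follows.
\end{proof}

\begin{theorem}[finite termination of APG]\label{thm:main}
Assume \eqref{eq:data}, \eqref{eq:param} and \eqref{eq:poly}, and suppose that $f$ has growth of order $p\le2+2/a$. Let $x_0\in X$, and let $x^*$ be the limit of the APG iterates. Suppose that either $x^*\in\inte S$, or $x^*\in\bd S$ and $\gamma\beta(x^*)<\delta(x^*)^2$. Then there is $M\ge1$ such that $y_k\in S$ and $x_{k+1}\in S$ for every $k\ge M$. Moreover,
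\begin{equation}\label{eq:formula}
x^*=x_M+t_M(y_M-x_M)\qquad\text{and}\qquad(\forall k\ge M)\quad x_k=x^*+\frac{\tau_k}{\tau_M}(x_M-x^*).
\end{equation}
In particular, APG terminates from every starting point if \eqref{eq:threshold} holds. This is the case under each of the following conditions.
\begin{enumerate}[(i)]
\item $\gamma\beta<\delta_S^2$.
\item $f$ is twice continuously differentiable near $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $x^*\in\inte S$, then $y_k\in S$ eventually, by Lemma~\ref{lem:strong}. Otherwise, choose $\kappa$ and $\delta_1>0$ with $\gamma\beta(x^*)<\kappa<\delta_1^2<\delta(x^*)^2$. Proposition~\ref{prop:energy} and Lemma~\ref{lem:seq} then give $s_k=0$ for all large $k$. In either case there is $M$ such that $g_k=0$ for $k\ge M$.

By \eqref{eq:basic}, $z_k=z_M$ for $k\ge M$, so $x^*=z_M$. It follows that $x_{k+1}-x^*=(1-1/t_k)(x_k-x^*)$ for $k\ge M$. This proves \eqref{eq:formula}.

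Condition (i) implies \eqref{eq:threshold} because $\beta(x)\le\beta$. Under (ii), the Hessian of $\varphi$ is continuous near $S$ and vanishes on $\inte S$, which is dense in $S$. So $\beta(x)=0$ on $S$.
\end{proof}

\begin{corollary}[linear inequalities]\label{cor:LP}
Let $A\colon X\to\RR^l$ be linear, continuous and nonzero, let $b\in\RR^l$, and set $V:=\{x\mid Ax\le b\}$. Suppose that some point of $U$ satisfies all $l$ inequalities strictly, and that $S:=U\cap V\ne U$. Assume \eqref{eq:param} and one of the following.
\begin{enumerate}[(i)]
\item $f(x)=\frac12\sum_i(Ax-b)_{i,+}^2$ and $\gamma\norm{A}^2<\delta_S^2$.
\item $f=\frac12\dist^2(\cdot,V)$ and $\gamma<\delta_S^2$. Here $T=P_U\big((1-\gamma)\Id+\gamma P_V\big)$.
\item $f(x)=\sum_i\psi\big((Ax-b)_i\big)$, where $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\min\{s_+,1\}$; moreover, $a=2$ and $\gamma\le1/\norm{A}^2$.
\end{enumerate}
Then, from every starting point, all but finitely many APG iterates lie in $U\cap V$.
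\end{corollary}
\begin{proof}
In each case $\argmin_Uf=U\cap V$. To obtain \eqref{eq:poly}, project the rows of $A$ onto $\parl U$, discard the zero vectors and normalize. By Hoffman's error bound \cite{Hoff}, $\dist(\cdot,S)$ is bounded on $U$ by a multiple of the largest constraint violation. So $f$ has growth of order $2$ in cases (i) and (ii), and of order $3$ in case (iii). We may take $\beta=\norm A^2$ in cases (i) and (iii), and $\beta=1$ in case (ii). In case (iii), $f$ is $C^2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
In Example~\ref{ex:MNPV} we have $\gamma=1$, $\beta(x)=\frac12$ and $\delta(x)=1$ at both endpoints of $S$. So APG terminates there from every starting point. Formula \eqref{eq:formula} reduces to the expression for the limit in \cite[Proposition~6.4]{MNPV}, where entry into $S$ is a hypothesis.
\end{remark}

\section{Limit identification}\label{sec:limit}

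We call $\nabla f$ \emph{piecewise polynomial} if there are polynomial maps $\Psi_1,\dots,\Psi_L$ such that $\nabla f(x)\in\{\Psi_1(x),\dots,\Psi_L(x)\}$ for every $x\in X$. In finite dimensions, this holds for the three objectives in Corollary~\ref{cor:LP}.

\begin{theorem}[APG selects interior solutions]\label{thm:interior}
Assume \eqref{eq:data}, \eqref{eq:param} and \eqref{eq:poly}. Suppose that $X$ is finite-dimensional, that $\nabla f$ is piecewise polynomial, and that $f$ has growth of order $p\le2+2/a$. Then there is a countable set $\mathcal E\subseteq\RR$ such that the following hold for every stepsize $\gamma\in\left]0,1/\beta\right]\setminus\mathcal E$ that satisfies \eqref{eq:threshold}.
\begin{enumerate}[(i)]
\item For Lebesgue-almost every $x_0\in X$, the APG limit $x^*$ lies in $\inte S$.
\item Suppose that $\nabla\varphi$ has a Lipschitz constant less than $1$ on $U$, as it does when $\gamma\beta<1$. If $Tx_0\notin S$, then no PGM iterate lies in $S$, and the PGM limit $p^*$ lies in $\bd S$. Hence $x^*\ne p^*$ for almost every such $x_0$.
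\end{enumerate}
\end{theorem}
\begin{proof}
(i): Fix $M\ge1$ and a word $J=(j_0,\dots,j_{M-1})$ in $\{1,\dots,L\}$. Run $M$ steps of \eqref{eq:APG}, using $\Psi_{j_k}$ in place of $\nabla f$ at step $k$. Let $Z_J(x_0,\gamma)$ be the resulting value of $x_M+t_M(y_M-x_M)$. Since $P_U$ is affine, $Z_J$ is a polynomial map of $(x_0,\gamma)\in X\times\RR$. Since $\alpha_0=0$, we have $Z_J(x_0,0)=P_Ux_0$.

For $1\le i\le m$, consider the polynomial
\[
q_{J,i}(x_0,\gamma):=\scal{n_i}{Z_J(x_0,\gamma)}-\eta_i.
\]
It is not identically zero at $\gamma=0$, because $0\neq n_i\in\parl U$. Therefore $q_{J,i}(\cdot,\gamma)$ is the zero polynomial for only finitely many $\gamma$. Let $\mathcal E$ be the union of these finite sets over all $J$ and $i$.

Now let $\gamma\notin\mathcal E$ satisfy \eqref{eq:threshold}. By Theorem~\ref{thm:main}, for each $x_0$ there is a word $J$ with $x^*=Z_J(x_0,\gamma)$. If $x^*\in\bd S$, then $q_{J,i}(x_0,\gamma)=0$ for some $i$. Thus every such $x_0$ belongs to a fixed countable union of zero sets of nonzero polynomials. This union has measure zero.

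(ii): The map $T=\Id-\nabla\varphi$ is injective on $U$ and fixes each point of $S$. So it maps $U\setminus S$ into itself. The PGM iterates converge to a point of $S$ by \cite[Corollary~28.9]{BC}. As they lie outside $S$, that point is in $\bd S$.
\end{proof}

\section{Limiting examples}\label{sec:examples}

In this section $U=X$, $\gamma=1$, and $(t_k)_\knn$ is any sequence satisfying \eqref{eq:param}. One might hope that a corner can trap only exceptional trajectories, so that \eqref{eq:threshold} would be unnecessary for almost every starting point. This is not so.

\begin{theorem}[stable collapse into a corner]\label{thm:collapse}
Let $\Gamma>16$. There is a convex $\beta$-smooth function $f\colon\RR^4\to\RR$, with $\beta<1$ as small as desired, such that the following hold.
\begin{enumerate}[(i)]
\item $S$ satisfies \eqref{eq:poly}, and $f$ has growth of order $2$.
\item $\gamma\beta\le\Gamma\delta_S^2$.
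\item For every $x_0$ in a nonempty open set, no iterate $x_k$ or $y_k$ lies in $S$. In particular, $x^*\in\bd S$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Adding the term $\frac12v_+^2$ in a fifth coordinate $v$ makes the best Lipschitz constant of $\nabla f$ equal to $1$. So termination can fail on an open set for the standard stepsize $1/\beta$ as well.

\begin{proposition}[the growth exponent is sharp]\label{prop:growth}
Let $p>2+2/a$. There are a convex $\beta$-smooth function $f\colon\RR\to\RR$, with $\beta<1$ as small as desired, and a starting point $x_0$ such that $S=\left]-\infty,0\right]$, $f$ has growth of order $p$, and no APG iterate lies in $S$. Here $\delta_S=1$, so \eqref{eq:threshold} holds.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{remark}
Several questions remain. Theorem~\ref{thm:main} gives no bound on $M$. The best constant in the stepsize threshold lies between $1$ and $16$, and we have not determined it. The function in Theorem~\ref{thm:collapse} has infinitely many pieces, and we do not know whether open sets of nonterminating starting points occur for the penalty in Corollary~\ref{cor:LP}(i). Finally, our proofs do not cover solution sets with empty interior.
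\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:collapse}}\label{app:A}

We prescribe a spiral that converges to the apex of a cone, and we interpolate it by a convex function, in the spirit of \cite{THG}. Extra curvature near the prescribed points makes the spiral attracting. Attia--Koren \cite{AK} placed curvature along a trajectory for the opposite purpose, to create instability. A fourth coordinate then steers the iterates from rest onto the spiral.

Fix $\theta\in\left]0,1\right[$ with $16(3-2\theta)/\theta^3<\Gamma$, and let $\kappa>0$ be small. We identify $\RR^3$ with $\RR\times\CC$ and write its points as $(\xi,\zeta)$.

\paragraph{Step 1: the spiral.} Set
\[
\rho:=\sqrt{1-\kappa},\qquad\lambda:=1-\kappa+i\sqrt{\kappa(1-\kappa)},\qquad\nu:=\frac{(1-\rho)^2}{2\rho-1},\qquad\nu':=\frac{\nu}{1+\nu/(2\kappa)}.
\]
Then $|\lambda|=\rho$, $\lambda^2=(1-\kappa)(2\lambda-1)$ and $\rho^2=(1+\nu)(2\rho-1)$. As $\kappa\to0$, we have $\nu'\sim\kappa^2/4$. For constants $A_1>0$ and $A_2\in\CC$, define
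\[
\hat x_k:=(A_1\rho^k,A_2\lambda^k),\qquad \hat y_k:=\hat x_k+\alpha_{k-1}(\hat x_k-\hat x_{k-1}),\qquad\hat g_k:=\hat y_k-\hat x_{k+1},\qquad q_k:=\hat y_k-\frac{\hat g_k}{2\kappa}.
\]
If $\alpha_{k-1}$ were equal to $1$, then $\hat g_k$ would be obtained from $\hat y_k$ by multiplying its two components by $-\nu$ and $\kappa$, respectively. Let $P:=\sqrt{2\kappa\theta/\nu'}$. Since $\alpha_k\to1$, we can choose $A_1$ and $A_2$ so that
\begin{equation}\label{eq:spiral}
q_k=(P\rho^k,\lambda^k)+o(\rho^k),\qquad\hat g_k=(-\nu'P\rho^k,2\kappa\lambda^k)+o(\rho^k).
\end{equation}

Put $\omega:=\nu'P/(2\kappa)$, so that $\omega^2\sim\theta\kappa/8$ as $\kappa\to0$. Choose a closed convex polygon $\Pi\subseteq\CC$ with $\{|\zeta|\le\theta\omega\}\subseteq\Pi\subseteq\{|\zeta|<\omega\}$. It defines the polyhedral cone
\[
C:=\{(\xi,\zeta)\mid\xi\ge0,\ \zeta\in\xi\Pi\}.
\]
Finally, let $E:=2\kappa-\nu'P^2=2\kappa(1-\theta)$ and $h_k:=\frac12E\rho^{2k}$.

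\paragraph{Step 2: interpolation.} We claim that there is $\varepsilon\in\left]0,\kappa\right[$ such that, for all large $N$, all $j,k\ge N$, all $c\in C$ and all $v$ with $\norm{v-\hat g_k}\le\varepsilon\rho^k$,
\begin{equation}\label{eq:interp}
h_k+\scal{v}{q_j-q_k}\le h_j\qquad\text{and}\qquad h_k+\scal{v}{c-q_k}\le0.
\end{equation}
Denote the leading terms in \eqref{eq:spiral} by $\bar q_k$ and $\bar g_k$. Then $\scal{\bar g_k}{\bar q_j}\le E\rho^{j+k}$, with equality when $j=k$. For $j\ne k$, it follows that
\[
h_j-h_k-\scal{\bar g_k}{\bar q_j-\bar q_k}\ge\tfrac12E(\rho^j-\rho^k)^2\ge\tfrac12E(1-\rho)^2\max\{\rho^{2j},\rho^{2k}\}.
\]
For $c=(\xi,\zeta)\in C$, we have $\scal{\bar g_k}{c}\le2\kappa\rho^k(|\zeta|-\omega\xi)\le-c_1\rho^k\norm c$, where $c_1>0$ does not depend on $k$ or $c$. Hence
\[
-h_k-\scal{\bar g_k}{c-\bar q_k}\ge\tfrac12E\rho^{2k}+c_1\rho^k\norm c.
\]
Replacing $(\bar g_k,\bar q_j,\bar q_k)$ by $(v,q_j,q_k)$ changes the two left sides by at most a constant times $\varepsilon+o(1)$, multiplied by $\max\{\rho^{2j},\rho^{2k}\}$ and by $\rho^{2k}+\rho^k\norm c$, respectively. Here $o(1)$ refers to $N\to\infty$. This proves \eqref{eq:interp}.

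Set $\chi:=(1-\theta)\kappa$. Fix $N\geq3$ so large that \eqref{eq:interp} holds, that $\norm{\hat g_k}\ge\kappa\rho^k$ for $k\ge N$, and that
\begin{equation}\label{eq:gap}
\pi_{k+1}\sum_{j=1}^k\frac1{\pi_j}\ge\frac3\chi\qquad\text{for }k\ge N-2.
\end{equation}
The last requirement can be met because the left side of \eqref{eq:gap} is $\asymp k$, by \eqref{eq:tau}.

Let $h$ be the supremum of all affine functions $\ell$ on $\RR^3$ such that $\ell\le0$ on $C$ and $\ell(q_j)\le h_j$ for $j\ge N$. Then $h$ is convex and lower semicontinuous, and it vanishes on $C$. By \eqref{eq:interp}, $h(q_k)=h_k$ and $B(\hat g_k,\varepsilon\rho^k)\subseteq\partial h(q_k)$ for $k\ge N$. For small $c_2>0$, we have $c_2\dist^2(q_j,C)\le c_2\norm{q_j}^2\le h_j$ for all $j\geq N$. Every affine minorant of $c_2\dist^2(\cdot,C)$ is then admissible, so $h\ge c_2\dist^2(\cdot,C)$.

Consider the Moreau envelope
\[
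\phi(y):=\min_q\big(h(q)+\kappa\norm{y-q}^2\big).
\]
It is convex and $2\kappa$-smooth. It vanishes on $C$, and it is bounded below by a positive multiple of $\dist^2(\cdot,C)$. Moreover, $\nabla\phi(y)=2\kappa(y-q)$ whenever $2\kappa(y-q)\in\partial h(q)$; see \cite[Propositions~12.30 and~16.44]{BC}. Since $2\kappa(\hat y_k-q_k)=\hat g_k$, we conclude that, for $k\ge N$,
\begin{equation}\label{eq:balls}
\norm{y-\hat y_k}\le\frac{\varepsilon\rho^k}{2\kappa}\quad\Longrightarrow\quad\nabla\phi(y)=\hat g_k+2\kappa(y-\hat y_k)\ne0.
\end{equation}

\paragraph{Step 3: stability.} Run the recursion \eqref{eq:APG} for $\phi$ from time $N$ onwards, starting from a pair $(x_{N-1},x_N)$. Set $e_k:=x_k-\hat x_k$. As long as $y_k$ lies in the ball in \eqref{eq:balls},
\[
e_{k+1}=(1-2\kappa)\big(e_k+\alpha_{k-1}(e_k-e_{k-1})\big).
\]
The companion matrices of this linear recursion converge to a matrix with spectral radius $\sqrt{1-2\kappa}<\rho$. In a suitable operator norm, they are therefore eventually bounded by $\rho$. So its solutions satisfy $\norm{e_k}\le c_3\rho^k(\norm{e_{N-1}}+\norm{e_N})$ for some constant $c_3$. By induction, if $(x_{N-1},x_N)$ is close enough to $(\hat x_{N-1},\hat x_N)$, then $y_k$ lies in the ball in \eqref{eq:balls} for every $k\ge N$. In particular, $y_k\notin C$ for these $k$.

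\paragraph{Step 4: starting from rest.} Let $(u_k)$ be the sequence of extrapolated points produced by \eqref{eq:APG} on $\RR$, from the starting point $0$, when the gradients are prescribed to be $2$ for $k\le N-2$, $1$ for $k=N-1$, and $0$ for $k\ge N$. This sequence is nonincreasing. By \eqref{eq:rescaled} and \eqref{eq:gap},
\[
u_k-u_{k+1}\ge3/\chi\qquad\text{for }k\in\{N-2,N-1\}.
\]
Define
\[
v_1:=\hat x_N-\hat x_{N-1},\qquad v_2:=-v_1-\nabla\phi(\hat x_{N-1}).
\]
For a large constant $W$, let $H$ be the function with $H(0)=0$ and $H'(s)=\min\{\chi s_+,W\}$. Set
\[
b_1:=W(u_{N-1}+1/\chi),\qquad b_2:=W(u_N+1/\chi),
\]
and define, for $(x,u)\in\RR^3\times\RR$,
\begin{equation}\label{eq:f}
f(x,u):=\phi(x)+\sum_{i=1}^2H\big(u+\scal{v_i}{x}/W-b_i\big).
\end{equation}
The $i$th term of the sum has gradient $(v_i,W)$ when its argument exceeds $W/\chi$. It has gradient $0$ when its argument is negative. By construction,
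\[
Wu_k-b_i\ge2W/\chi\quad\text{for }k\le N-3+i,\qquad Wu_k-b_i\le-W/\chi\quad\text{for }k>N-3+i.
\]
Choose $W$ so large that $|\scal{v_i}{x}|/W<W/(2\chi)$ at $\hat x_{N-1}$ and on all the balls in \eqref{eq:balls}.

Start APG for $f$ at $(\hat x_{N-1},0)$. By induction, the last coordinate of $y_k$ is $Wu_k$, and the following happens. For $k\le N-2$, both terms are in their affine regime. Since $\nabla\phi(\hat x_{N-1})+v_1+v_2=0$, the first three coordinates remain at $\hat x_{N-1}$. At $k=N-1$ only the second term acts, and the first three coordinates move to $\hat x_{N-1}-\nabla\phi(\hat x_{N-1})-v_2=\hat x_N$. From $k=N$ on, neither term acts.

The first $N$ iterates depend continuously on the starting point. For nearby starting points, the same terms therefore act up to time $N$, and the last coordinate of $r_N$ is negative. By induction, that coordinate keeps decreasing along $(y_k)_{k\ge N}$, neither term acts again, and Step~3 applies to the first three coordinates. So $\nabla f(y_k)\ne0$ for every $k$, which means that $y_k\notin S$.

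\paragraph{Step 5: the constants.} The minimum of $f$ is $0$, and
\[
S=\{(x,u)\mid x\in C,\ u+\scal{v_i}{x}/W\le b_i\text{ for }i=1,2\}.
\]
This is a polyhedron with nonempty interior. Hoffman's bound shows that $f$ has growth of order $2$, which proves (i).

If $W\ge\max_i\norm{v_i}$, then $f$ is $\beta$-smooth with $\beta:=2\kappa+4\chi=2\kappa(3-2\theta)$. For small $\kappa$ we have $\beta<1$, so $T$ is injective. Thus $y_k\notin S$ implies $x_{k+1}\notin S$, and (iii) follows from Step~4.

Let $\delta_0:=\theta\omega/\sqrt{1+\theta^2\omega^2}$. Every outer unit normal of a facet of $C$ has first component at most $-\delta_0$. Consider the unit vector
\[
\big((1-4\delta_0^2)^{1/2},\,0,\,-2\delta_0\big)\in\RR\times\CC\times\RR.
\]
For large $W$, its inner product with the unit normal of each constraint defining $S$ is at most $-\delta_0(1-4\delta_0^2)^{1/2}$. Hence
\[
\delta_S^2\ge\delta_0^2(1-4\delta_0^2)\sim\theta^3\kappa/8\qquad(\kappa\to0).
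\]
It follows that $\beta/\delta_S^2\le(1+o(1))\,16(3-2\theta)/\theta^3$. This is less than $\Gamma$ for small $\kappa$, which proves (ii). \qed

\section{Proof of Proposition~\ref{prop:growth}}\label{app:B}

Set $b:=2/(p-2)$, so that $0<b<a$. For a large integer $N$ and for $k\ge1$, define
\[
g_k:=(k+N)^{-b-2},\qquad r_1:=0,\qquad r_{k+1}:=\alpha_k(r_k-g_k)\le0.
\]
By \eqref{eq:tau} and because $b<a$,
\[
|r_{k+1}|=\pi_{k+1}\sum_{j=1}^kg_j/\pi_j=\mathcal O(k^{-b-1}).
\]
Therefore $y_k:=\sum_{j\ge k}(g_j-r_{j+1})$ is well defined, positive and strictly decreasing, and $y_k=\mathcal O(k^{-b})$.

Let $f(0)=0$. Let $f'$ vanish on $\left]-\infty,0\right]$, take the value $g_k$ at $y_k$, be affine on each interval $[y_{k+1},y_k]$, and be constant on $\left[y_1,\infty\right[$. Since $y_k-y_{k+1}\ge g_k$, the slope of $f'$ on $[y_{k+1},y_k]$ is positive and at most
\[
1-g_{k+1}/g_k\le(b+2)/N.
\]
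So $f$ is convex and $\beta$-smooth with $\beta=(b+2)/N$, and $S=\left]-\infty,0\right]$. For $y\in[y_{k+1},y_k]$, we have
\[
f'(y)\ge g_{k+1}\ge c\,y_k^{(b+2)/b}\ge c\,y^{p-1},
\]
where $c>0$ does not depend on $k$. Thus $f$ has growth of order $p$.

Finally, start APG at $x_0:=y_1+g_1$, so that $x_1=y_1$. By \eqref{eq:basic}, the extrapolated points are the numbers $y_k>0$ defined above, and $x_k=y_k-r_k\ge y_k$ for $k\ge1$. None of these points lies in $S$. \qed

\end{document}
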